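# On the Limits of Generalized Gerschgorin Scaling in the Global Optimization αBB Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The αBB method convexifies a function by a diagonal shift of its Hessian, usually obtained from Gerschgorin's theorem after a diagonal scaling. We determine how much can be gained by also allowing non-diagonal transformations chosen for the Hessian at hand. We consider constant $n\times n$ Hessians with nonpositive diagonal, for which the optimal diagonal scaling exceeds the best shift by a worst-case factor $n-1$. If the transformation is specified by $b\le n^2$ bits, the best achievable worst-case factor is $n^{3/2}/\sqrt{n+b}$, up to absolute constants. The lower bound allows arbitrary two-sided preconditioning, of any condition number, followed by any real diagonal scaling. Orthogonal transformations attain it. For polynomial families of degree $q$ with $p$ real parameters, where $(n+p)\ln(nq)\le n^2$, we prove a lower bound of order $n^{3/2}/(\sqrt{n+p}\,\ln(nq))$.

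## 1 Introduction

Branch and bound methods for nonconvex optimization need lower bounds on a function over a box. The αBB method [1, 4] obtains them from convex underestimators. After an affine change of variables the box is $[-1,1]^n$, and the underestimator of a twice differentiable function $f$ is
$$
g(x)=f(x)-\sum_{i=1}^n\alpha_i(1-x_i^2),\qquad \alpha\ge0 .
$$
It is convex if $\nabla^2f(x)+2\operatorname{diag}(\alpha)$ is positive semidefinite on the box. Its maximum separation distance from $f$ is $\sum_i\alpha_i$.

For a constant Hessian $H$ and any vector $d>0$, the scaled Gerschgorin theorem gives
$$
\alpha_i=\max\Big\{0,\,-\tfrac12\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\,d_j/d_i\Big)\Big\}. \tag{1}
$$
For general $f$, one uses the worst endpoints of an interval enclosure of the Hessian. Hladík [10] studied the choice of $d$. He proved that the radius of the box, here $d=(1,\dots,1)^T$, is optimal for a class of Hessians that includes all those with nonpositive diagonal. For the other Hessians he proposed two local improvement methods.

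When the diagonal is nonpositive, further tuning of $d$ is therefore useless. However, Gerschgorin's theorem can also be applied to $S^{-1}AS$ or $S^TAS$, where $A=H+2\operatorname{diag}(\alpha)$ and $S$ is any nonsingular matrix. An eigenvector matrix makes the test exact. One may hope that a much simpler $S$, such as a sparse matrix or a short product of rotations, recovers most of the loss.

Other ways of computing $\alpha$ or of sharpening Gerschgorin's bound appear in [8, 12, 14]. Ahmadi and Hall [2] combine diagonal dominance with data-dependent changes of basis.

The closest lower bounds known to us are those of Fawzi [9] and of Song and Parrilo [15]. The latter show that approximating the semidefinite cone within a factor $\rho\le n$ takes $\exp(\Omega(\sqrt{n/\rho}))$ semidefinite constraints of order two, and they note that approximations adapted to the data are not covered. One can apply such a bound to the convex hull of the cones given by $2^b$ transformations, but it becomes vacuous once $b$ exceeds a multiple of $\sqrt n$. No argument through the convex hull can give an unbounded factor beyond $b=O(n)$, since $e^{O(n)}$ rank-one matrices generate a constant-factor approximation [5].

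We find the trade-off for all $0\le b\le n^2$. For constant Hessians with nonpositive diagonal, the best list of $2^b$ transformations loses a worst-case factor
$$
\Theta\big(n^{3/2}/\sqrt{n+b}\big)
$$
in the separation distance, compared with the best $\alpha$ (Propositions 2 and 3). Thus $O(n)$ bits improve the worst case of (1) by at most a constant factor, and $n^2$ bits still leave a factor of order $\sqrt n$. Proposition 4 gives a corresponding lower bound, with a logarithmic loss, for polynomial families with exact real parameters. The lower bounds are asymptotic, and their constants are small and not optimized.

## 2 Computation of α with a scaling matrix

Throughout, $n\ge2$. The singular values of a matrix $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. We write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, $|X|_1=\sum_{i,j}|X_{ij}|$, and $\operatorname{dist}_1$ for the distance in this last norm. The principal submatrix indexed by $J$ is $X_J$. A *Gaussian matrix* has independent standard normal entries.

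### Families of transformations

Let $\mathcal H$ be the set of nonzero symmetric $n\times n$ matrices with nonpositive diagonal. For $H\in\mathcal H$, put $A_\alpha=H+2\operatorname{diag}(\alpha)$. Call $\alpha\ge0$ *feasible* if $A_\alpha\succeq0$, and let $\operatorname{opt}(H)$ be the least value of $\sum_i\alpha_i$ over feasible $\alpha$. This value is positive, because no member of $\mathcal H$ is positive semidefinite.

A square matrix $B$ is *dominant* if there is $d>0$ such that
$$
B_{ii}d_i\ge\sum_{j\ne i}|B_{ij}|d_j\qquad\text{for all } i.
$$
A *family* $\mathcal F$ is a set of pairs $(L,R)$ of nonsingular real $n\times n$ matrices. A feasible $\alpha$ is *certified* by $\mathcal F$ if $LA_\alpha R$ is dominant for some $(L,R)\in\mathcal F$. The pair and the vector $d$ may depend arbitrarily on $H$ and $\alpha$. For similarities $(S^{-1},S)$ and congruences $(S^T,S)$, dominance already implies $A_\alpha\succeq 0$, by Gerschgorin's theorem.

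The worst-case factor of the family is
$$
\rho(\mathcal F)=\sup_{H\in\mathcal H}\ \frac{\inf\{\sum_i\alpha_i:\ \alpha\text{ is certified by }\mathcal F\}}{\operatorname{opt}(H)}\ \in[1,\infty].
$$
Formula (1) with the best $d$ corresponds to $\mathcal F=\{(I,I)\}$. The following elementary fact is our baseline.

**Proposition 1.** *We have $\rho(\{(I,I)\})=n-1$.*

*Proof.* Let $\alpha^*$ be optimal and $A=A_{\alpha^*}$. Then $|H_{ij}|\le(A_{ii}+A_{jj})/2$ for $i\ne j$. With $d=(1,\dots,1)^T$, formula (1) gives
$$
2\sum_i\alpha_i\le(n-1)\operatorname{tr}A-\operatorname{tr}H=2(n-1)\operatorname{opt}(H)+(n-2)\operatorname{tr}H,
$$
and $\operatorname{tr}H\le0$.

Conversely, let $H$ have zero diagonal and all other entries equal to one. Then $\alpha=(\frac12,\dots,\frac12)$ is feasible, so $\operatorname{opt}(H)\le n/2$. Every certified $\alpha$ satisfies $2\sum_i\alpha_i\ge\sum_{i\ne j}d_j/d_i\ge n(n-1)$. ∎

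### Improvement by a change of basis

**Proposition 2.**

1. *For $1\le r\le n$, the family of all pairs $(Q^T,Q)$, where $Q$ is a product of $r$ Householder reflections, has $\rho\le1+n/(2\sqrt r)$.*
2. *For $0\le b\le n^2$, there is a family of at most $2^b$ pairs $(Q^T,Q)$, with $Q$ orthogonal, that has $\rho\le7n^{3/2}/\sqrt{n+b}$.*

*Proof.* Let $\alpha^*$ be optimal, $A=A_{\alpha^*}$ and $\tau=\operatorname{tr}A\le2\operatorname{opt}(H)$. If $\tau=0$, then $A=0$ and every pair certifies $\alpha^*$. So let $\tau>0$.

Suppose that $Q$ is orthogonal and that the off-diagonal part of $Q^TAQ$ has Frobenius norm at most $\delta\tau$. Let $M$ be the entrywise absolute value of that part. For $t>\delta\tau$, the vector $d=(tI-M)^{-1}(1,\dots,1)^T$ is positive and satisfies $Md<td$. The diagonal of $Q^TAQ$ is nonnegative, so $Q^TAQ+tI$ is dominant. Hence $(Q^T,Q)$ certifies the vector with entries $\alpha_i^*+t/2$. Letting $t\downarrow\delta\tau$ gives the factor $1+n\delta$.

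For part 1, let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $A$, and let $a=\lambda_1+\dots+\lambda_r$. Householder QR factorization gives a product $Q$ of $r$ reflections whose first $r$ columns are eigenvectors for $\lambda_1,\dots,\lambda_r$. Since
$$
\sum_{i>r}\lambda_i^2\le\frac ar(\tau-a)\le\frac{\tau^2}{4r},
$$
we can take $\delta=1/(2\sqrt r)$.

For part 2, Proposition 1 suffices when $b<4n$. Otherwise let $r=\lfloor b/(4n)\rfloor\ge1$. There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|X\|\le2\max_{v\in\mathcal N}|v^TXv|$ for every symmetric $X$ [17, Chapter 4]. Since $\operatorname{tr}(AX)/\tau\le\|X\|$, separation gives
$$
A/\tau\in\operatorname{conv}\{\pm2vv^T:\ v\in\mathcal N\}.
$$
We now use Maurey's sampling argument [13]. The average of $r$ independent samples from this convex combination has expected squared Frobenius distance at most $4/r$ from $A/\tau$. Some such average is therefore within $2/\sqrt r$ of $A/\tau$.

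There are at most $(2\cdot9^n)^r\le2^{4nr}\le2^b$ possible averages, and this collection does not depend on $H$. For each average, include one orthogonal matrix that diagonalizes it. Then $\rho\le1+2n/\sqrt r$. The claim follows from $n+b\le9nr$ and $n+b\le n^3$. ∎

This proof selects $Q$ using an optimal $\alpha^*$. It shows what a family can achieve, and we make no claim about the cost of finding its best member.

### Normalization of the transformation

We turn to lower bounds. Since $\rho\ge1$, bounded values of $n$ can be absorbed into the constants, so we assume that $n$ is sufficiently large. Let $m$ be the power of two with
$$
n/864<m\le n/432 .
$$

The matrices $L$ and $R$ may be badly conditioned, and $d$ ranges over an unbounded set. The next two lemmas deal with these difficulties.

**Lemma 1.** *Let $A\succeq0$ have trace $\tau$, let $L,R$ be nonsingular, and let $LAR$ be dominant. There are nonnegative diagonal matrices $\Lambda_1,\Lambda_2$ such that $L'=\Lambda_1L$ and $R'=R\Lambda_2$ satisfy*
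$$
\sigma_{9m}(L')\ge1,\qquad\sigma_{9m}(R')\ge1,
$$
*and every row and column of $L'AR'$ has absolute sum at most $\tau/m$.*

*Proof.* Suppose first that at least $n/2$ rows of $LAR$ vanish. Take $\Lambda_1$ large on these rows and zero on the others, and take $\Lambda_2$ to be a large multiple of $I$. Then $L'AR'=0$ and both singular value bounds hold.

Otherwise, let $J_0$ index the nonzero rows, so that $|J_0|\ge n/2$. By dominance, their diagonal entries are positive. Scale the columns by $d$, and then scale these rows to make their diagonal entries one. Each of them now has off-diagonal absolute sum at most one. In the principal submatrix on $J_0$, at least half of the columns therefore have off-diagonal absolute sum at most two.

Let $J$ index those columns, and let $C$ be the principal submatrix on $J$. Then $|J|\ge n/4$. The absolute row sums of $C$ are at most 2 and its absolute column sums are at most 3, so $\|C\|\le\sqrt6<5/2$. If exactly $j$ singular values of $C$ are at least $1/2$, then
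$$
|J|=\operatorname{tr}C\le\sum_i\sigma_i(C)\le\tfrac52j+\tfrac12(|J|-j).
$$
Thus $j\ge|J|/4\ge n/16\ge27m$.

Let $\Lambda_1,\Lambda_2$ contain the above scalings on $J$ and zeros elsewhere. Then $L'AR'$ is $C$ padded with zeros. The inequality $\sigma_{i+j-1}(XZ)\le\sigma_i(X)\sigma_j(Z)$, used twice, gives
$$
\tfrac12\le\sigma_{9m}(L')\,\sigma_{9m}(A)\,\sigma_{9m}(R')\le\frac{\tau}{9m}\,\sigma_{9m}(L')\,\sigma_{9m}(R').
$$
Divide $\Lambda_1$ by $\sigma_{9m}(L')$ and $\Lambda_2$ by $\sigma_{9m}(R')$. The absolute row and column sums become at most $3\cdot2\tau/(9m)\le\tau/m$. ∎

We next replace all diagonal scalings by finitely many. We use the restricted invertibility theorem of Bourgain and Tzafriri [7], in the form due to Spielman and Srivastava [16, Theorem 2]. We need only the following case.

> If $E\in\mathbb R^{n\times8m}$ has orthonormal columns, then $(EE^T)_J\succeq(2m/n)I$ for some set $J$ of $2m$ indices.

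The product maximization in the next proof is the device behind Lozanovskii's factorization theorem.

**Lemma 2.** *Let $M$ be a matrix with columns $M_1,\dots,M_n$. There are at most $3^n$ pairs $(T,w)$, each consisting of a set $T$ of $m$ indices and positive weights $(w_i)_{i\in T}$, with the following properties.*

1. *For each pair, the matrix $W$ with columns $w_iM_i$, $i\in T$, satisfies $W^TW\succeq I$.*
2. *If $x\ge0$ and $\sigma_{8m}(M\operatorname{diag}(x))\ge1$, then some pair satisfies $w_i\le\sqrt{n/m}\;x_i$ for all $i\in T$.*

*Proof.* Put $\Gamma=M^TM$. For each set $J$ of size $2m$ with $\Gamma_J\succ0$, let $v^J$ maximize $\prod_{i\in J}v_i$ over the compact convex set
$$
\{v\in\mathbb R^J:\ v\ge0,\ \operatorname{diag}(v)\preceq\Gamma_J\}.
$$
Then $v^J>0$. First-order optimality for $\sum_i\ln v_i$ shows that every $v$ in this set satisfies
$$
\sum_{i\in J}v_i/v_i^J\le2m. \tag{2}
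$$
For each $T\subset J$ of size $m$, include the pair with $w_i=(v_i^J)^{-1/2}$. There are at most $3^n$ choices of $T\subset J$, and property 1 holds.

Let $x$ be as in property 2. Then $\operatorname{diag}(x)\Gamma\operatorname{diag}(x)\succeq EE^T$ for some $E$ with $8m$ orthonormal columns. By restricted invertibility, there is a set $J$ of size $2m$ on which $x_i>0$ and on which the numbers $v_i=2m/(nx_i^2)$ satisfy $\operatorname{diag}(v)\preceq\Gamma_J$. By (2), at least $m$ indices in $J$ have $v_i\le2v_i^J$. For these indices, $w_i^2\le(n/m)x_i^2$. ∎

### Random Hessians

For $U\in\mathbb R^{n\times m}$, let $\Pi_U$ be the orthogonal projector onto the orthogonal complement of its range. Call $U,V\in\mathbb R^{n\times m}$ a *test pair* if
$$
U^TU\succeq I\qquad\text{and}\qquad V^T\Pi_UV\succeq I.
$$
No upper bound on $U$ or $V$ is imposed.

**Lemma 3.** *Let $k\ge4$ divide $m$, let $Y$ be an $n\times4k$ Gaussian matrix, and let $(U,V)$ be a fixed test pair. Let $\mathcal L\subseteq\mathbb R^{m\times m}$ be a fixed linear subspace of dimension $\ell\le m\sqrt k$. For $0<\varepsilon\le1$,*
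$$
\Pr\big[\operatorname{dist}_1(U^TYY^TV,\mathcal L)\le\varepsilon m^2\sqrt k\,\big]\le(128\,\varepsilon^{1/4})^{mk}.
$$

*Proof.* The set $\mathcal C=\{X:\operatorname{dist}_1(X,\mathcal L)\le\varepsilon m^2\sqrt k\}$ is convex and symmetric about zero. Anderson's inequality [3] says that translating such a set cannot increase its standard Gaussian measure.

*Step 1: reduction to independent factors.* The matrix $\Pi_UY$ is independent of $(I-\Pi_U)Y$, and the latter determines $W=U^TY$. The columns of $V^T\Pi_UY$ are independent, with covariance $V^T\Pi_UV\succeq I$. Hence, given $(I-\Pi_U)Y$, the matrix $V^TY$ is distributed as an $m\times4k$ Gaussian matrix $G'$ plus an independent shift.

For fixed $W$, the set $\{Z:WZ^T\in\mathcal C\}$ is convex and symmetric, so removing the shift cannot decrease the probability. Likewise, since $U^TU\succeq I$, the matrix $W$ is distributed as a Gaussian matrix $G$ plus an independent shift, and this shift can be removed for fixed $G'$. Therefore
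$$
\Pr[U^TYY^TV\in\mathcal C]\le\Pr[GG'^T\in\mathcal C],
$$
where $G$ and $G'$ are independent.

*Step 2: a density bound.* Put $u=m/k$ and $N=mk$. Split $G$ and $G'$ into $u$ blocks $G_a$ and $G'_a$ of size $k\times4k$, indexed modulo $u$. The vectors
$$
Z_j=\big(G_a(G'_{a+j})^T\big)_{a=1}^u\in\mathbb R^N,\qquad j=1,\dots,u,
$$
partition the entries of $GG'^T$. Let $\mathcal L_j$ be the corresponding coordinate projection of $\mathcal L$. If $GG'^T\in\mathcal C$, then for some $j$,
$$
\operatorname{dist}_1(Z_j,\mathcal L_j)\le\delta:=\varepsilon N\sqrt k. \tag{3}
$$

Given $G_a$, the block $G_a(G'_{a+j})^T$ has density at most $(2\pi)^{-k^2/2}\det(G_aG_a^T)^{-k/2}$. By Gram–Schmidt orthogonalization, the determinant is a product of independent $\chi^2$ variables with $\nu=3k+1,\dots,4k$ degrees of freedom. For these $\nu$,
$$
\mathbb E(\chi_\nu^2)^{-k/2}\le\big(\mathbb E(\chi_\nu^2)^{-k}\big)^{1/2}=\prod_{i=1}^k(\nu-2i)^{-1/2}\le k^{-k/2}.
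$$
Each block thus has unconditional density at most $(2\pi k)^{-k^2/2}$. The blocks within one $Z_j$ are independent, so $Z_j$ has density at most $(2\pi k)^{-N/2}$.

An $\ell_1$-ball of radius $2\delta$ in $\mathbb R^N$ has volume $(4\delta)^N/N!\le(4e\varepsilon\sqrt k)^N$. Hence $Z_j$ lies in any fixed such ball with probability at most $(5\varepsilon)^N$.

*Step 3: a net in the subspace.* The variable $\xi=\|G\|_F^2+\|G'\|_F^2$ is $\chi^2$ with $8N$ degrees of freedom, so $\mathbb Ee^{\xi/4}=16^N$. Consequently,
$$
\Pr[\xi>N/\sqrt\varepsilon\,]\le\big(16e^{-1/(4\sqrt\varepsilon)}\big)^N\le(64\sqrt\varepsilon)^N.
$$
Each row of $G$ or $G'$ enters $k$ entries of $Z_j$. Outside the event just bounded, we therefore have $|Z_j|_1\le k\xi/2\le\delta':=kN/(2\sqrt\varepsilon)$. Under (3), a nearest point of $\mathcal L_j$ then has norm at most $\delta+\delta'$.

By the usual volume estimate, the ball of that radius in $\mathcal L_j$ has a $\delta$-net of size at most
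$$
(3+2\delta'/\delta)^\ell\le(3\sqrt k\,\varepsilon^{-3/2})^\ell\le(5\varepsilon^{-3/4})^N.
$$
Here we used $\ell\le N/2$ and $(\sqrt k)^\ell\le e^{\ell\sqrt k}\le e^N$. The vector $Z_j$ is within $2\delta$ of a net point. Summing over net points and over $j$, and using $u\le2^N$, gives
$$
\Pr[GG'^T\in\mathcal C]\le(64\sqrt\varepsilon)^N+u\,(25\varepsilon^{1/4})^N\le(128\varepsilon^{1/4})^N. \qquad ∎
$$

We can now construct the hard Hessians. Given a number $s$ with $n\le s\le2n^2$, let $k$ be the smaller of $m$ and the least power of two that is at least $2^{20}s/n$. Then $k$ divides $m$, and $k\ge2^{20}$ for large $n$. From $n<864m$ we obtain
$$
n\le m\sqrt k,\qquad k\le2^{21}s/n,\qquad s\le2^{21}mk. \tag{4}
$$
By the last inequality, for every constant $K$ there is $\varepsilon(K)\in(0,1]$, depending only on $K$, for which the probability in Lemma 3 is at most $e^{-Ks}$.

Let $Y$ be an $n\times4k$ Gaussian matrix, and let $H$ be $YY^T$ with its diagonal replaced by zeros. Almost surely $H\in\mathcal H$. The vector with entries $\alpha_i=(YY^T)_{ii}/2$ is feasible. Since $\mathbb E\exp(\|Y\|_F^2/4)=4^{kn}$, with probability at least $1-e^{-n}$ we have
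$$
\|Y\|_F^2\le12kn\qquad\text{and}\qquad\operatorname{opt}(H)\le6kn. \tag{5}
$$
For every $\alpha$, the matrix $A_\alpha-YY^T$ is diagonal and $\operatorname{tr}A_\alpha=2\sum_i\alpha_i$.

### Lower bound I: finite families

**Proposition 3.** *There is an absolute constant $c>0$ such that, for $0\le b\le n^2$, every family $\mathcal F$ of at most $2^b$ pairs satisfies*
$$
\rho(\mathcal F)\ge c\,\frac{n^{3/2}}{\sqrt{n+b}}.
$$

*Proof.* We first list test pairs that depend only on $\mathcal F$. For $(L,R)\in\mathcal F$, apply Lemma 2 to $L^T$. Each resulting pair $(T,w)$ gives a matrix $U$ with columns $w_i(L^T)_i$, $i\in T$. For each such $U$, apply Lemma 2 to $\Pi_UR$. Each resulting pair $(T',w')$ gives a matrix $V$ with columns $w'_jR_j$, $j\in T'$. By property 1 of that lemma, $(U,V)$ is a test pair.

Put $s=n+b$. The list has at most $2^b9^n\le e^{3s}$ members. Draw $Y$ and $H$ as above, and let $\varepsilon=\varepsilon(4)$. For each listed pair, apply Lemma 3 to
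$$
\mathcal L=\{U^TDV:\ D\text{ diagonal}\},
$$
whose dimension is at most $n\le m\sqrt k$. With probability at least $1-2e^{-n}$, the bounds (5) hold and
$$
|U^TA_\alpha V|_1>\varepsilon m^2\sqrt k\qquad\text{for all }\alpha\text{ and all listed }(U,V). \tag{6}
$$
Fix such a $Y$.

Let $\alpha$ be certified by $(L,R)\in\mathcal F$, and put $\tau=2\sum_i\alpha_i$. Take $L'=\Lambda_1L$ and $R'=R\Lambda_2$ from Lemma 1. Lemma 2 supplies a listed $U$ with $w_i\le\sqrt{n/m}\,(\Lambda_1)_{ii}$. The matrices $R'$ and $\Pi_UR'$ differ by rank at most $m$, so
$$
\sigma_{8m}(\Pi_UR\Lambda_2)\ge\sigma_{9m}(R')\ge1.
$$
Lemma 2 therefore also supplies a listed partner $V$ with $w'_j\le\sqrt{n/m}\,(\Lambda_2)_{jj}$.

The entries of $U^TA_\alpha V$ are those of an $m\times m$ submatrix of $L'A_\alpha R'$, multiplied by positive factors of at most $n/m<864$. The row sum bound in Lemma 1 gives $|U^TA_\alpha V|_1\le864\,\tau$. Combining this with (4), (5) and (6), we obtain
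$$
\frac{\sum_i\alpha_i}{\operatorname{opt}(H)}\ge\frac{\varepsilon m^2\sqrt k}{1728\cdot6kn}\ge c'\frac n{\sqrt k}\ge c\,\frac{n^{3/2}}{\sqrt{n+b}}. \qquad ∎
$$

By Proposition 2, this bound is sharp up to the constant. The distribution of $H$ depends only on $n$ and $b$, so the same random Hessian also defeats a randomly generated list.

### Lower bound II: real parameters

Proposition 3 covers any transformation stored in $b\le n^2$ bits, however those bits are decoded. Exact real parameters need another argument, since rounding an ill-conditioned transformation can destroy dominance.

For positive integers $p$ and $q$, call $\mathcal F$ a *$(p,q)$-family* if there are at most $n^{2p}$ polynomial maps
$$
\theta\mapsto(L_j(\theta),R_j(\theta)),\qquad\theta\in\mathbb R^p,
$$
of degree at most $q$, such that every pair in $\mathcal F$ is a value of one of them, up to positive scalar factors on $L$ and $R$. The index $j$ allows discrete choices, such as a sparsity pattern.

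**Proposition 4.** *There is an absolute constant $c>0$ such that every $(p,q)$-family with $(n+p)\ln(nq)\le n^2$ satisfies*
$$
\rho(\mathcal F)\ge c\,\frac{n^{3/2}}{\sqrt{n+p}\;\ln(nq)}.
$$

We use two more published results.

- **Sparsification** [6]. If $M=\sum_iv_iv_i^T$ has order $N$ and $0<\eta<1$, there are weights $y_i\ge0$, at most $\lceil N/\eta^2\rceil$ of them nonzero, such that $(1-\eta)^2M\preceq\sum_iy_iv_iv_i^T\preceq(1+\eta)^2M$.
- **Sign patterns** [11, Theorem 6.2.1]. Any $N$ real polynomials of degree at most $D$ in $v$ variables, where $N\ge v\ge2$, realize at most $(50DN/v)^v$ sign patterns in $\{-1,0,1\}^N$.

*Proof.* Put
$$
s=(n+p)\ln(nq),\qquad\eta=\sqrt{\frac n{2(n+p)}},\qquad t=4(n+p).
$$
Draw $Y$ and $H$ for this $s$. Let $\gamma\in(0,1)$ be an absolute constant, fixed in Step 3. Call $Y$ *bad* if (5) holds and some certified $\alpha$ has
$$
\tau=2\sum_i\alpha_i\le\gamma m^2/\eta.
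$$
We show that the bad matrices lie in a set of probability at most $e^{-n}$.

*Step 1: a bounded description of a bad matrix.* Take $L',R'$ from Lemma 1, and put $B=L'A_\alpha R'$. Apply sparsification to the vectors
$$
|B_{ij}|^{1/2}\big(e_i,\ \operatorname{sgn}(B_{ij})e_j\big)\in\mathbb R^{2n}.
$$
The sum of their outer products has off-diagonal block $B$. Its absolute row sums, and hence its norm, are at most $2\tau/m$. The off-diagonal block $\widetilde B$ of the reweighted sum has at most $t$ nonzero entries, and
$$
\|B-\widetilde B\|\le3\eta\cdot2\tau/m\le6\gamma m.
$$

Let $D=A_\alpha-YY^T$, which is diagonal, and define
$$
F=(I+L'^TL')^{-1}L'^T,\qquad F'=R'^T(I+R'R'^T)^{-1},
$$
$$
P=FL',\qquad P'=R'F',\qquad X=F\widetilde BF'-PDP'.
$$
Singular value decomposition shows that $F$ and $F'$ have norm at most $1/2$, that $P$ and $P'$ have norm at most one, and that $\sigma_{9m}(P),\sigma_{9m}(P')\ge1/2$. Moreover,
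$$
\|PYY^TP'-X\|=\|F(B-\widetilde B)F'\|\le\tfrac32\gamma m.
$$
By (5), both $\|YY^T\|$ and $\|X\|$ are at most $n^2$.

Round the entries of $P,P',X$ down to multiples of $n^{-4}$, obtaining $P_0,P_0',X_0$. Each matrix changes by at most $n^{-3}$ in norm. For large $n$, it follows that
$$
\sigma_{9m}(P_0)\ge\tfrac13,\qquad\sigma_{9m}(P_0')\ge\tfrac13, \tag{7}
$$
$$
\|P_0YY^TP_0'-X_0\|\le2\gamma m. \tag{8}
$$

*Step 2: counting the rounded triples.* Fix the index $j$ and a set of $t$ positions containing the support of $\widetilde B$. There are at most $n^{2p+2t}$ choices. Absorb the scalar factors of $L$ and $R$ into $\Lambda_1$ and $\Lambda_2$.

The entries of $P,P',X$ are then rational functions of $\theta$, of the diagonals of $\Lambda_1,\Lambda_2,D$, and of the $t$ entries of $\widetilde B$. These are at most $7(n+p)$ variables. The functions have the common positive denominator
$$
\det(I+L'^TL')\,\det(I+R'R'^T).
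$$
This denominator and all the numerators have degree $O(nq)$.

The rounded triple is determined by comparing each of the $3n^2$ entries with the numbers $in^{-4}$, for integers $|i|\le n^6$. After clearing the denominator, these comparisons are signs of $O(n^8)$ polynomials of degree $O(nq)$. By the sign pattern bound, at most
$$
n^{2p+2t}(nq)^{O(n+p)}\le e^{K_0s}
$$
triples arise from bad matrices. The constant $K_0$ is absolute and does not depend on $\gamma$.

*Step 3: the probability for one triple.* Set $\varepsilon=\varepsilon(K_0+1)$ and $\gamma=\varepsilon/102$. Fix a triple satisfying (7). Choose $E\in\mathbb R^{n\times m}$ with orthonormal columns so that $U=3P_0^TE$ satisfies $U^TU\succeq I$. Since $\sigma_m(\Pi_UP_0')\ge\sigma_{2m}(P_0')\ge1/3$, we can also choose $E'\in\mathbb R^{n\times m}$ with orthonormal columns so that $U$ and $V=3P_0'E'$ form a test pair.

Fix one matrix $Y_0$ satisfying (8) for this triple. For any $Y$ satisfying (8), the $m\times m$ matrix $U^T(YY^T-Y_0Y_0^T)V$ has rank at most $8k$ and norm at most $36\gamma m$. Therefore
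$$
|U^T(YY^T-Y_0Y_0^T)V|_1\le m\sqrt{8k}\cdot36\gamma m\le\varepsilon m^2\sqrt k.
$$
Apply Lemma 3 with $\mathcal L$ spanned by $U^TY_0Y_0^TV$. It shows that (8) has probability at most $e^{-(K_0+1)s}$. Summing over the triples places all bad matrices in a set of probability at most $e^{-s}\le e^{-n}$.

Some $Y$ therefore satisfies (5) and is not bad. For its Hessian and every certified $\alpha$, the bounds (4) give
$$
\frac{\sum_i\alpha_i}{\operatorname{opt}(H)}\ge\frac{\gamma m^2}{12\,\eta kn}\ge c'\frac{n^2}{\eta s}\ge c\,\frac{n^{3/2}}{\sqrt{n+p}\;\ln(nq)}. \qquad ∎
$$

For $p\ge n$ and $q$ polynomial in $n$, Proposition 4 is sharp within a factor $O(\sqrt{\ln n})$. Indeed, the list from Proposition 2 with $b=p\ln n$ is a $(p,q)$-family and has $\rho\le7n^{3/2}/\sqrt{p\ln n}$.

**Example 1.** Let $n\le p\le n^2/(10\ln n)$. Consider all similarities $(S^{-1},S)$ in which $S$ has at most $p$ nonzero entries, in arbitrary positions. Since $\det(S)\operatorname{adj}(S)$ is a positive multiple of $S^{-1}$, they form a $(p,2n)$-family.

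Alternatively, let $S$ be any nonsingular product of $p$ matrices, each differing from the identity in at most one entry. These similarities form a $(p,2np)$-family, which includes all products of $\lfloor p/3\rfloor$ plane rotations.

In both cases, and also for the corresponding congruences, Proposition 4 gives
$$
\rho=\Omega\big(n^{3/2}/(\sqrt p\,\ln n)\big).
$$
In particular, a scaling matrix with a bounded number of nonzero entries per row improves the worst-case factor of (1) by at most a factor $O(\ln n)$. This holds even if its pattern and its real entries are optimized for each Hessian.

## 3 Conclusion

For constant Hessians with nonpositive diagonal, the optimal scaling vector of [10] has worst-case factor $n-1$. Adding a transformation described by $b\le n^2$ bits can reduce this factor to order $n^{3/2}/\sqrt{n+b}$, and no further. Orthogonal transformations already attain this order, so ill-conditioned and two-sided ones offer at most a constant advantage in the worst case. Constant Hessians are degenerate interval matrices, so the lower bounds also restrict interval rules that use these dominance tests. For families of polynomial degree with at least $n$ exact real parameters, a gap of order $\sqrt{\ln n}$ remains in the range of Proposition 4.

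## References

1. C. S. Adjiman, S. Dallwig, C. A. Floudas, A. Neumaier. A global optimization method, αBB, for general twice-differentiable constrained NLPs – I. Theoretical advances. *Comput. Chem. Eng.* 22, 1998.
2. A. A. Ahmadi, G. Hall. Sum of squares basis pursuit with linear and second order cone programming. *Contemp. Math.* 685, 2017.
3. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
4. I. P. Androulakis, C. D. Maranas, C. A. Floudas. αBB: A global optimization method for general constrained nonconvex problems. *J. Glob. Optim.* 7, 1995.
5. G. Aubrun, S. Szarek. Dvoretzky's theorem and the complexity of entanglement detection. *Discrete Analysis*, 2017.
6. J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
7. J. Bourgain, L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57, 1987.
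8. L. DeVille. Optimizing Gershgorin for symmetric matrices. arXiv:1605.07239.
9. H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.* 46, 2021. arXiv:1811.09649.
10. M. Hladík. On the efficient Gerschgorin inclusion usage in the global optimization αBB method. *J. Glob. Optim.* 61, 2015. arXiv:1307.2786.
11. J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.
12. D. Nerantzis, C. S. Adjiman. Tighter αBB relaxations through a refinement scheme for the scaled Gerschgorin theorem. *J. Glob. Optim.* 73, 2019.
13. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
14. A. Skjäl, T. Westerlund. New methods for calculating αBB-type underestimators. *J. Glob. Optim.* 58, 2014.
15. D. Song, P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.
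16. D. A. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190, 2012.
17. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
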